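# A Short Proof That Armijo-Type Hard Thresholding Converges to a Local Minimizer

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Pan and Zhu introduced the Armijo-type hard thresholding (AHT) algorithm for row-sparse least squares. They proved, under the restricted isometry property (RIP), that its accumulation points are local minimizers. We give a simpler proof of a stronger statement: for any sensing matrix, any data and any feasible starting point, the whole sequence of iterates, run without a stopping test, converges R-linearly to a local minimizer. The proof rests on one inequality between the actual and the predicted decrease of the objective. It needs no RIP, no compactness argument and no Kurdyka–Łojasiewicz theorem. We also reprove their recovery rate for noiseless data, under their RIP condition of order $3s$ imposed uniformly on the step sizes.

**INDEX TERMS** Joint sparse recovery, hard thresholding, Armijo line search, local minimizer, linear convergence.

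## I. INTRODUCTION

Joint sparse recovery (JSR) is the task of reconstructing a matrix $X\in\mathbb R^{n\times p}$ with few nonzero rows from measurements $Y\approx AX$, where $A\in\mathbb R^{m\times n}$. Let $\Gamma_r(X)$ be the set of indices of the nonzero rows of $X$, and let $\|X\|_{r,0}=|\Gamma_r(X)|$. For a sparsity level $1\le s<n$, the usual model is

$$
\min\ \tfrac12\|AX-Y\|_F^2\quad\text{s.t.}\quad\|X\|_{r,0}\le s. \tag{1}
$$

Blumensath and Davies proposed iterative hard thresholding [1] and its normalized version [2] for the case $p=1$. Extensions of such methods to JSR appear in [3], [4]. Beck and Eldar [5] proved that the iterates converge for a small fixed step when any $s$ columns of $A$ are independent. Armijo-type steps were analyzed in [6], [7].

Pan and Zhu [8] combined the normalized step with an Armijo rule to obtain the AHT algorithm for (1). Their main result is that, under the restricted isometry property (RIP), each accumulation point is $\alpha$-stationary and is a local minimizer [8, Ths. 1 and 2]. For noiseless data and a stronger RIP condition, they also obtained linear convergence to the true signal [8, Th. 3].

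Stationarity of accumulation points is known for projected gradient methods on general closed sets [9]–[11], and Pauwels [10] gives a particularly short proof for a fixed step. Convergence of the whole sequence is usually a second task. It is settled by showing that the accumulation points are isolated [5], or by Kurdyka–Łojasiewicz (KL) theory [12]–[14].

In this paper, both tasks are handled by one inequality: the decrease achieved by an AHT step is at least a fixed fraction of the decrease that a quadratic model predicts at *any* feasible point. Taking a limit in this inequality gives stationarity. Testing it on a gradient step restricted to a set of rows gives local minimality and linear convergence. Thus, for all $A$ and $Y$ and any feasible start, the infinite AHT sequence converges R-linearly to a local minimizer (Theorems 1–3). No result of [8], or of any other cited paper, is used in the proofs.

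Several of the ideas come from earlier work. The quadratic model is the surrogate of [1]. Its best predicted decrease underlies the forward–backward envelope [9] and the proximal Polyak–Łojasiewicz condition [15]. The use of finitely many stationary values to obtain a linear rate goes back to Luo and Tseng [16]. Our contribution is the short route from these ideas to the theorem.

Section II states the algorithm and contains all the proofs. Section III compares the argument with earlier ones, and Section IV concludes.

## II. ALGORITHM AND CONVERGENCE

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Put

$$
F(X):=\|AX-Y\|^2,\qquad G(X):=A^\top(AX-Y),\qquad S:=\{X:\|X\|_{r,0}\le s\}.
$$

The set $S$ is closed, and $\Pi_S(W)$ denotes the set of its points nearest to $W$. For an index set $T$, the matrix $X_T$ is $X$ with the rows outside $T$ set to zero.

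The matrix $A$ has the RIP of order $t$, with constants $0<L_t\le U_t$, if $L_t\|H\|^2\le\|AH\|^2\le U_t\|H\|^2$ whenever $\|H\|_{r,0}\le t$. For Theorems 1–3 we only fix a number $U>0$ such that

$$
\|AH\|^2\le U\|H\|^2\quad\text{whenever }\|H\|_{r,0}\le 2s. \tag{2}
$$

Such a number exists for every $A$. Under the RIP one may take $U=U_{2s}$.

**Definition 1** ([5], [8]): For $\alpha>0$, a point $X\in S$ is *$\alpha$-stationary* if $X\in\Pi_S(X-\alpha G(X))$.

Define the *predicted decrease* from $X$ to $Z$ by

$$
Q_\alpha(X,Z):=2\langle G(X),X-Z\rangle-\tfrac1\alpha\|Z-X\|^2. \tag{3}
$$

It is continuous, is nondecreasing in $\alpha$, and vanishes at $Z=X$. Direct expansion gives

$$
\alpha Q_\alpha(X,Z)=\|\alpha G(X)\|^2-\|Z-(X-\alpha G(X))\|^2, \tag{4}
$$

$$
F(Z)=F(X)+2\langle G(X),Z-X\rangle+\|A(Z-X)\|^2, \tag{5}
$$

$$
Q_\alpha\big(X,\,X-\alpha G(X)_T\big)=\alpha\|G(X)_T\|^2. \tag{6}
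$$

By (4), $\Pi_S(X-\alpha G(X))$ is the set of maximizers of $Q_\alpha(X,\cdot)$ over $S$. In particular, $X\in S$ is $\alpha$-stationary if and only if $Q_\alpha(X,Z)\le0$ for all $Z\in S$.

### A. ALGORITHM

**Algorithm 1** Armijo-Type Hard Thresholding (AHT) [8]

- **Step 1.** Choose $X^0\in S$, $\sigma>0$ and $0<\beta<1$. Set $k=0$.
- **Step 2.** Let $\Gamma^k=\Gamma_r(X^k)$ and $H^k=G(X^k)_{\Gamma^k}$. Set $\alpha_k^0=\|H^k\|^2/\|AH^k\|^2$ if $H^k\ne0$, and $\alpha_k^0=1/U$ otherwise.
- **Step 3.** For $\alpha=\alpha_k^0\beta,\ \alpha_k^0\beta^2,\dots$, pick any $X^k(\alpha)\in\Pi_S(X^k-\alpha G(X^k))$, until
$$
F(X^k(\alpha))\le F(X^k)-\sigma\|X^k(\alpha)-X^k\|^2. \tag{7}
$$
Call the accepted step $\alpha_k$, and set $X^{k+1}=X^k(\alpha_k)$.
- **Step 4.** Increase $k$ by one and return to Step 2.

*Remark 1:* Two points about this formulation should be noted.

- Step 2 is the exact line search on the current support. Since $\|H^k\|^2=\langle AX^k-Y,AH^k\rangle$, its denominator is nonzero when $H^k\neq0$. By (2), $\alpha_k^0\ge1/U$, and nothing else about $\alpha_k^0$ is used below.
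- The implementation in [8] halts when $H^k=0$ or at an iteration limit, whereas the theorems there concern infinite sequences. We omit the stopping test, so all those sequences are covered. We make no claim about a run that is halted early.

Set

$$
a:=\frac{\beta}{U+\sigma},\qquad C:=1+\frac U\sigma,\qquad d_k:=F(X^k)-F(X^{k+1}).
$$

The next lemma contains the inequality on which the analysis rests.

**Lemma 1:** Step 3 always terminates, $\alpha_k\ge a$, and $\sigma\|X^{k+1}-X^k\|^2\le d_k\to0$. Moreover,

$$
Q_\alpha(X^k,Z)\le C\,d_k\qquad\text{for all }Z\in S\text{ and }0<\alpha\le\alpha_k. \tag{8}
$$

*Proof:* For a trial step $\alpha$, the matrix $D=X^k(\alpha)-X^k$ has at most $2s$ nonzero rows. Since $X^k\in S$, relations (4), (5) and (2) give

$$
0\le\max_{Z\in S}Q_\alpha(X^k,Z)=Q_\alpha(X^k,X^k(\alpha))\le F(X^k)-F(X^k(\alpha))+\big(U-\tfrac1\alpha\big)\|D\|^2. \tag{9}
$$

Hence every $\alpha\le1/(U+\sigma)$ passes the test (7). The first trial is at least $\beta/U$ and each rejection multiplies the step by $\beta$, so the search ends with $\alpha_k\ge a$.

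At $\alpha=\alpha_k$, (7) reads $\sigma\|D\|^2\le d_k$. Thus $F(X^k)\ge0$ is nonincreasing and $d_k\to0$. The right side of (9) is then at most $d_k+U\|D\|^2\le Cd_k$. This proves (8) for $\alpha=\alpha_k$, and monotonicity of $Q_\alpha$ covers smaller $\alpha$. □

### B. ANALYSIS OF CONVERGENCE

The following two theorems are Theorems 1 and 2 of [8] with the RIP hypothesis removed.

**Theorem 1:** Let $A$ and $Y$ be arbitrary, and let $\{X^k\}$ be generated by Algorithm 1. Then:

(i) $\|X^{k+1}-X^k\|/\alpha_k\to0$;

(ii) if $X^{k_j}\to X^*$, then $X^*$ is $\alpha$-stationary for every real $\alpha$ with $0<\alpha\le\limsup_j\alpha_{k_j}$, and in particular for $\alpha=a$.

*Proof:* (i) By Lemma 1, the ratio is at most $a^{-1}\sqrt{d_k/\sigma}$, which tends to zero.

(ii) Fix $Z\in S$. If $\alpha<\limsup_j\alpha_{k_j}$, then (8) applies to infinitely many $k_j$, and its limit is $Q_\alpha(X^*,Z)\le0$. The endpoint follows by continuity in $\alpha$. □

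**Theorem 2:** Let $A$ and $Y$ be arbitrary. Every accumulation point $X^*$ of a sequence generated by Algorithm 1 is a local minimizer of (1).

*Proof:* Let $Z\in S$ be so close to $X^*$ that $T:=\Gamma_r(Z)$ contains $\Gamma_r(X^*)$. Then $X^*-aG(X^*)_T\in S$, so Theorem 1 and (6) force $G(X^*)_T=0$. Since $Z-X^*$ is supported in $T$, (5) becomes

$$
F(Z)=F(X^*)+\|A(Z-X^*)\|^2\ge F(X^*).\qquad\square
$$

*Remark 2:* Theorem 1(i) is the limit derived in the proof of [8, Th. 1(i)]. The statement there shows $\|G(X^k)\|$ in place of $\alpha_k$, which we take to be a misprint. Indeed, for $A=I_2$, $s=1$, $Y=(1,0)^\top$ and $X^0=(2,0)^\top$, that ratio equals $\alpha_k\ge a$ for all $k$.

### C. RATE OF CONVERGENCE

We now apply (8) to the same kind of test point, this time at $X^k$. We need one standard fact about least squares.

For $|T|\le s$, let $B_T$ be $A$ with the columns outside $T$ set to zero. Let $P_T$ be the orthogonal projector onto the range of $B_T$, and put $v(T):=\|(I-P_T)Y\|^2$. Choose $\lambda\in(0,U]$ no larger than the square of any nonzero singular value of these finitely many matrices. Under the RIP one may take $\lambda=L_s$.

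**Lemma 2:** If $\Gamma_r(X)\subseteq T$ and $|T|\le s$, then $0\le F(X)-v(T)\le\|G(X)_T\|^2/\lambda$.

*Proof:* Let $R=AX-Y=B_TX-Y$. Then $(I-P_T)R=-(I-P_T)Y$, so $F(X)-v(T)=\|P_TR\|^2$. The singular value decomposition of $B_T$ gives $\|G(X)_T\|^2=\|B_T^\top R\|^2\ge\lambda\|P_TR\|^2$. □

**Theorem 3:** Let $A$ and $Y$ be arbitrary, and let $\{X^k\}$ be generated by Algorithm 1. Then $\{X^k\}$ converges to an $a$-stationary local minimizer $X^*$ of (1), and

$$
\|X^k-X^*\|=O(q^k),\qquad q:=\sqrt{1-a\lambda/C}\in(0,1).
$$

*Proof:* Put $K=C/(a\lambda)$, which exceeds $1$ because $a\lambda\le aU<1<C$. Take $Z=X^k-aH^k\in S$ and $\alpha=a$ in (8). By (6), $a\|H^k\|^2\le Cd_k$, so Lemma 2 gives

$$
0\le F(X^k)-v(\Gamma^k)\le Kd_k. \tag{10}
$$

Hence $v(\Gamma^k)$ tends to $F_\infty:=\lim_kF(X^k)$. As $v$ takes only finitely many values, $v(\Gamma^k)=F_\infty$ for all large $k$.

For those $k$, with $e_k=F(X^k)-F_\infty$, inequality (10) reads $e_k\le K(e_k-e_{k+1})$, that is, $e_{k+1}\le q^2e_k$. Therefore

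$$
\sigma\|X^{k+1}-X^k\|^2\le d_k\le e_k=O(q^{2k}).
$$

Summing a geometric series shows that $X^k$ converges to some $X^*$ at the stated rate. Theorems 1 and 2 apply to this limit. □

It remains to prove the recovery bound of [8, Th. 3]. Define

$$
\Delta_{3s}(\alpha):=\max\{|\alpha U_{3s}-1|,\ |1-\alpha L_{3s}|\}.
$$

The hypothesis in [8] is $\Delta_{3s}(\alpha)<1/2$, with one symbol $\alpha$ for all the steps. We read it as a uniform bound over the steps taken, which is how the proof there obtains a single factor $\rho$.

**Theorem 4:** Let $Y=AX^*$ with $X^*\in S$, and let $A$ have the RIP of order $3s$. Suppose that $0<\rho<1$ and that the steps of Algorithm 1 satisfy $\Delta_{3s}(\alpha_k)\le\rho/2$ for all $k$. Then

$$
\|X^{k+1}-X^*\|\le\rho^{k+1}\|X^0-X^*\|\qquad\text{for all }k\ge0.
$$

*Proof:* Put $E=X^k-X^*$, $E'=X^{k+1}-X^*$ and $M=I-\alpha_kA^\top A$. Then $X^{k+1}\in\Pi_S(X^*+ME)$ and $X^*\in S$, so $\|E'-ME\|^2\le\|ME\|^2$. Equivalently, $\|E'\|^2\le2\langle ME,E'\rangle$.

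The matrices $H_\pm=\rho E\pm E'$ have at most $3s$ nonzero rows, so the RIP gives $|\langle MH_\pm,H_\pm\rangle|\le\frac\rho2\|H_\pm\|^2$. Since $M$ is symmetric,

$$
\begin{aligned}
2\rho\|E'\|^2\le4\rho\langle ME,E'\rangle
&=\langle MH_+,H_+\rangle-\langle MH_-,H_-\rangle\\
&\le\tfrac\rho2\big(\|H_+\|^2+\|H_-\|^2\big)=\rho\big(\rho^2\|E\|^2+\|E'\|^2\big).
\end{aligned}
$$

Thus $\|E'\|\le\rho\|E\|$, and induction finishes the proof. □

## III. COMPARISON OF DIFFERENT PROOFS

**Accumulation points.** The proof in [8], like that in [6], follows each coordinate or row through the thresholding operation and distinguishes several cases. It also uses the continuity of the $s$th largest row norm and a rowwise description of stationarity. A further case distinction, on whether $\|X^*\|_{r,0}=s$, is needed for local minimality. Theorems 1 and 2 use none of these steps.

The shortest earlier argument we know is that of Pauwels [10, Lem. 3 and Th. 4], for a small fixed step. It tracks both $X^{k_j}$ and $X^{k_j+1}$ and uses the closed graph of the projection. Adapting it to AHT also requires a line search lemma and a limit of the step sizes. Backtracking is treated in [11], in much greater generality and at greater length.

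In (8), the next iterate enters only through the scalar $d_k$, and the step may be frozen at $a$. The estimate (9) that justifies the line search therefore yields stationarity as well. For this part alone, the saving over [10] is modest.

**The whole sequence.** The main saving is here, where the earlier proofs add a separate argument.

- The route of [5, Th. 3.2] bounds the iterates, shows that there are finitely many possible accumulation points, and excludes oscillation between them. It assumes that any $s$ columns of $A$ are independent, and it gives no rate.
- The KL route [12], [13], [14, Th. 3.2] gives a rate. It needs an accumulation point, the KL exponent there, and a convergence theorem that traps the iterates in a neighborhood.
- The route of [14, Th. 2.1] assumes that the projection is unique at an accumulation point, and needs a contraction condition for the rate.

In Theorem 3, these arguments are replaced by (10) and the observation that a convergent sequence with finitely many values is eventually constant. Boundedness of the iterates is a consequence, and the rate comes with no further work.

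**Recovery.** We claim no new idea for Theorem 4. Its first step is that of [8] and [17, Ch. 6]. The polarization step, familiar from [18], takes the place of the operator norm estimate in [8, Lem. 2].

## IV. CONCLUSION

A single comparison between actual and predicted decrease shows that AHT, started at a feasible point and run without a stopping test, converges R-linearly to a local minimizer for every sensing matrix and all data. This contains the main theorem of Pan and Zhu, and the RIP is needed only for the recovery bound. The rate in Theorem 3 is asymptotic: the argument does not bound the index from which $v(\Gamma^k)$ is constant.
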